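\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\BB{\mathbb B}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\bz{\mathbf z}
\def\be{\mathbf e}
\def\cX{\mathcal X}
\def\cH{\mathcal H}
\def\cD{\mathcal D}
\def\cN{\mathcal N}
\def\cO{\mathcal O}
\def\cK{\mathcal K}
\def\cC{\mathcal C}
\def\cA{\mathcal A}
\def\cL{\mathcal L}
\def\var{\mathbf{var}}
\def\la{\langle}
\def\ra{\rangle}

\title{A Characterization of Consistent Error Criteria in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
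\maketitle

\begin{abstract}
Minimum error entropy (MEE), rank and S-estimation methods fit a regression
function by minimizing a nonlinear functional of the error distribution. We
determine which functionals are consistent when the noise may depend on the
input. A continuous translation invariant criterion is Fisher consistent for
some functional of the conditional distribution, no matter which, if and only if
it is a monotone transform of an expected loss minimized over an intercept.
Consequently, R\'enyi entropies of finite order have no such target, even under
arbitrarily weak heteroskedasticity, and no criterion is at once consistent,
scale equivariant and resistant to outliers. We then consider arbitrary measurable functions of
the residuals, which may vary freely with the sample size. If such an algorithm is
consistent for the conditional mean in simple linear regression, then it
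asymptotically ranks predictors as least squares does in every bounded model. A
finite sample version is also proved. The main tool is a factorization
of comparisons between errors into chains of regression problems.
\end{abstract}

\section{Introduction}

Empirical risk minimization measures the quality of a predictor by the average of
a loss over its errors. Information theoretical learning proposes to use
the whole shape of the error distribution instead. Its basic regression method,
the minimum error entropy (MEE) principle, minimizes an entropy of the errors
\cite{EP,Principe}. Robust statistics made the same move with rank dispersions
\cite{Jaeckel} and robust scales \cite{RY,CRH}. None of these criteria is an
average of a fixed loss, and this is the source of their appeal.

Let $\rho$ be the joint distribution of an input $X\in\cX$ and an output
$Y\in\RR$. When the regression function $f^*(x)=\bE(Y|X=x)$ exists, we write
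\begin{equation}\label{model}
Y=f^*(X)+\epsilon,\qquad \bE(\epsilon|X)=0 .
\end{equation}
The model is homoskedastic if $\epsilon$ and $X$ are independent, and
heteroskedastic otherwise. A function $f$ has the error $E=Y-f(X)$. On an
i.i.d.\ sample $\bz=\{(x_i,y_i)\}_{i=1}^n$ it has the residual vector
$\be(f)=(y_i-f(x_i))_{i=1}^n$. All the methods above have the form
\begin{equation}\label{alg}
f_\bz\in\arg\min_{f\in\cH}\Phi_n(\be(f))
\end{equation}
for a hypothesis space $\cH$ and a function $\Phi_n:\RR^n\to\RR$. With $G_h$ the
centered Gaussian density of variance $h^2$, the empirical MEE algorithm uses
\begin{equation}\label{mee}
\Phi_n(\be)=-\log\Big(\frac1{n^2}\sum_{i,j=1}^nG_{h}(e_i-e_j)\Big),\qquad h=h(n).
\end{equation}

Fan, Hu, Wu and Zhou \cite{FHWZ} asked when (\ref{mee}) recovers $f^*$ up to an
additive constant. They proved that it does in homoskedastic models if $h\to0$
slowly, and for two classes of symmetric noise with a fixed $h$. They also gave a
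heteroskedastic model in which $f^*$ does not minimize the entropy. Yet
consistency returns in general when $h\to\infty$ at a suitable rate
\cite{FHWZ,HFWZ}, a regime in which (\ref{mee}) stops estimating the error
entropy and behaves like the sample variance. Other positive results also assume a
large bandwidth \cite{HFW}, symmetric unimodal noise \cite{CG,CWZP}, or a known
noise density \cite{KW}.

These findings raise two questions. First, the mean may simply be the wrong
target. Least absolute deviation also misses $f^*$, but it learns the conditional
median. \emph{Which feature of the conditional distribution does an error entropy
learn?} Second, the return to least squares may be a defect of the particular
formula (\ref{mee}). \emph{Can some other function of the residuals learn $f^*$ in
general without turning into least squares?}

This paper answers both questions, for general criteria rather than for entropies
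alone. (i) A continuous criterion learns some feature of the conditional
distribution if and only if it is a monotone transform of an expected loss
with a fitted intercept. Nothing is assumed about the feature, and the loss is
constructed in the proof. It follows that entropies of finite order learn no such
feature, and neither does any robust scale. (ii) Every algorithm (\ref{alg}) that
learns $f^*$ asymptotically makes the same choice as least squares from any finite
hypothesis space, even one that does not contain $f^*$. Here $\Phi_n$ need not be
continuous, symmetric or convergent.

The closest earlier characterizations start from an expected loss and ask which
losses suit a given target. See Savage \cite{Savage}, Gneiting \cite{Gneiting}
and, for regression, Dimitriadis, Fissler and Ziegel \cite{DFZ}. In our results the
expected loss form is the conclusion. Failures of individual robust methods under
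heteroskedasticity were found in \cite{CW,Tasche}. Expected losses minimized over
a shift are studied as deviation and risk measures in \cite{RUZ,BLV}, and
independence of a regression target from the input distribution is discussed in
\cite{Buja}. Result (i) resembles the derivation of expected utility from dynamic
consistency \cite{KS}. That derivation uses choices between arbitrary lotteries,
whereas a predictor can only translate each conditional distribution. Our proof
borrows the combination of catalysts and separation from resource theories
\cite{Fritz}. The chains in (ii) are in the spirit of Cherny and Grigoriev
\cite{ChG}, who compose conditional expectations. We compose the operations of
subtracting them, and we need the chains to reach their endpoints exactly.

\section{Main results}

This section contains the statements. The proofs are in Sections 3--5 and the
appendix.

Fix any $m>1$. Let $\BB$ be the separable Banach space of continuous functions $u$
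on $\RR$ such that $(1+|y|)^mu(y)\to0$ as $|y|\to\infty$, with the norm
$\|u\|=\sup_y(1+|y|)^m|u(y)|$. Let $\cD$ be the set of probability densities in
$\BB$. A value of $m$ near $1$ admits heavy tails, while a large $m$ makes the
continuity assumption below very weak. Write $\tau_tu(y)=u(y-t)$.

\begin{definition}
A {\bf criterion} is a continuous function $\Phi:\cD\to\RR$ with
$\Phi(\tau_tp)=\Phi(p)$ for all $t$ and $p$. A {\bf loss} is a continuous linear
functional $\ell$ on $\BB$. For a loss $\ell$ we put
$$D_\ell(p)=\inf_{b\in\RR}\la\ell,\tau_{-b}p\ra .$$
\end{definition}

By the Riesz theorem, a loss is a locally finite signed measure with
$\int(1+|y|)^{-m}d|\ell|(y)<\infty$. An ordinary loss function $L$ corresponds to
$L(y)dy$, and then $D_\ell(p)=\inf_b\bE L(E-b)$ for an error $E$ with density $p$.
Measures are needed to include modal regression, for which $\ell=-\delta_0$. A loss
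is called constant if it is a multiple of Lebesgue measure.

\begin{definition}\label{def:fisher}
Let $\cN\subset\cD$ and let $T:\cN\to\RR$ be any map. A criterion $\Phi$ is
{\bf Fisher consistent for $T$ on $\cN$} if the following holds. Whenever $\cX$ is
finite and the conditional densities $p_x$ of $Y$ given $X=x$ belong to $\cN$, the
function $x\mapsto T(p_x)$ is a minimizer of $\Phi(p_{Y-f(X)})$ over all
$f:\cX\to\RR$. Here $p_{Y-f(X)}$ is the density of the error. If such a map $T$
exists, we say that $\Phi$ {\bf has a target on $\cN$}.
\end{definition}

To have a target means only that an optimal prediction at $x$ can be read from the
distribution of the output at $x$. It should not depend on how often other inputs
are sampled or on the noise at those inputs. The minimizer need not be unique, and
$T$ need not be measurable. If the empirical criteria in (\ref{alg}) converge in
probability to $\Phi$, then Fisher consistency is necessary for learning
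$x\mapsto T(p_x)$, already with hypothesis spaces of two elements.

Our first main result identifies all criteria that have a target.

\begin{theorem}\label{thm:main}
Let a criterion $\Phi$ be Fisher consistent for $T$ on a nonempty open subset
$\cN$ of $\cD$. Then there are a loss $\ell$ and a nondecreasing function $\Gamma$
on $D_\ell(\cN)$ such that
\begin{equation}\label{rep}
\Phi(p)=\Gamma(D_\ell(p))\quad\hbox{and}\quad
T(p)\in\arg\min_{b\in\RR}\la\ell,\tau_{-b}p\ra,\qquad\forall p\in\cN .
\end{equation}
Conversely, if (\ref{rep}) holds with $\cN=\cD$, then $\Phi$ is Fisher consistent
for $T$ on $\cD$.
\end{theorem}

The set $\cN$ may be an arbitrarily small ball around a single density. So the
theorem applies even if we only ask for consistency in nearly homoskedastic models.

Our second result applies this to entropies. For an order $\alpha>1/m$ and a
bandwidth $h\ge0$, with the convention $G_0*p=p$, let
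$$H_{\alpha,h}(p)=\frac1{1-\alpha}\log\int_\RR(G_h*p)^\alpha\,dy .$$
For $\alpha=1$ this means the Shannon entropy of $G_h*p$, and
$H_{\infty,h}(p)=-\log\max(G_h*p)$. The error entropy of \cite{FHWZ} is $H_{2,0}$,
and the limit of (\ref{mee}) with a fixed $h$ is $H_{2,h/\sqrt2}$.

\begin{theorem}\label{thm:entropy}
Let $h\ge0$. If $1/m<\alpha<\infty$, then $H_{\alpha,h}$ has no target on any
nonempty open subset of $\cD$. The criterion $H_{\infty,h}$ has a target on $\cD$,
namely a mode of $G_h*p$.
\end{theorem}

Thus the homoskedasticity and symmetry assumptions in \cite{FHWZ} cannot be
replaced by any open condition on the noise, whichever notion of center replaces
the mean. The exceptional order gives modal regression for $h=0$ and the maximum
correntropy criterion \cite{LPP,FFS} for $h>0$. The proof covers every strictly
quasi-concave criterion. Another example, for $m>2$, is the Wilcoxon rank
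dispersion $\int F(1-F)\,dy$, where $F$ is the distribution function of the error.

Our third result concerns robustness, a principal motivation for nonlinear criteria.
For $a>0$ let $p^{[a]}(y)=a^{-1}p(y/a)$.

\begin{definition}
A criterion $\Phi$ is {\bf scale equivariant} if $\Phi>0$ and
$\Phi(p^{[a]})=a\Phi(p)$ for all $a>0$ and $p\in\cD$. It is {\bf outlier resistant}
if there are $p,q\in\cD$ and $0<\gamma<1$ such that
\begin{equation}\label{resist}
\Phi\big((1-\gamma)q+\gamma r\big)<\Phi\big((1-\gamma)p+\gamma r'\big),
\qquad\forall r,r'\in\cD .
\end{equation}
\end{definition}

Condition (\ref{resist}) asks that just one strict comparison survive a little
contamination. It holds for every nonconstant criterion that is continuous in total
variation, and for every scale equivariant criterion with positive explosion and
implosion breakdown points.

\begin{theorem}\label{thm:three}
No criterion is scale equivariant, is outlier resistant, and has a target on $\cD$.
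\end{theorem}

\begin{example}
Any two of the three properties can hold together. The standard deviation (for
$m>3$) is scale equivariant and has a target. The criterion $H_{\infty,h}$ with
$h>0$ is continuous in total variation and has a target. Finally, let $E,E'$ be
independent with density $p$, and let $\Phi(p)$ be the solution $s$ of
$\bE\exp(-(E-E')^2/s^2)=\frac12$. This generalized S-scale \cite{CRH} is scale
equivariant and continuous in total variation.
\end{example}

A bandwidth that varies with $n$ falls outside the setting of a fixed criterion, and
this is how MEE regains consistency in \cite{FHWZ}. For the conditional mean we can
treat arbitrary dependence on $n$.

\begin{definition}
A {\bf residual algorithm} is given by (\ref{alg}) with Borel functions
$\Phi_n:\RR^n\to\RR$ that are unchanged when the same constant is added to all
coordinates. A model is {\bf bounded} if $Y$ is bounded and has uniformly bounded
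conditional densities given $X$. For $A>0$, let $\cL(A)$ be the set of
{\bf simple linear models}
$$Y=X+\epsilon,\qquad\bE(\epsilon|X)=0,\qquad|X|\le1,\qquad\var(X)>0,$$
in which $|\epsilon|$ and the conditional densities of $\epsilon$ are bounded by $A$.
\end{definition}

For a finite $\cH$ containing $f^*$, we call the algorithm regression consistent if,
with probability tending to one, every minimizer $f_\bz$ satisfies
$\var(f_\bz(X)-f^*(X))=0$. This is the notion of \cite{FHWZ}, required for every
way of breaking ties.

\begin{theorem}\label{thm:ls}
For a residual algorithm the following are equivalent.
\begin{enumerate}
\item[(i)] It is regression consistent on $\cH=\{x\mapsto0,\ x\mapsto x\}$ for
every model in $\bigcup_{A>0}\cL(A)$.
\item[(ii)] It is regression consistent for every bounded model and every finite
set $\cH$ of bounded measurable functions containing $f^*$.
\item[(iii)] For every bounded model and every finite set $\cH$ of bounded
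measurable functions, with probability tending to one, every minimizer $f_\bz$
satisfies
$$\var(Y-f_\bz(X))=\min_{f\in\cH}\var(Y-f(X)).$$
\end{enumerate}
\end{theorem}

Consistency says only that the true function beats each false one. The theorem
shows that this already decides the comparison between any two false functions with
different error variances. An entropy, or any other feature of the errors, can
asymptotically serve only to break ties. In particular, the large bandwidths of
\cite{FHWZ,HFWZ} are necessary.

\begin{corollary}\label{cor:band}
The MEE algorithm (\ref{mee}) has the properties in Theorem \ref{thm:ls} if and only
if $h(n)\to\infty$.
\end{corollary}

Our last main result is a version for a fixed sample size. Let $\beta_n(\eta,A)$ be
the supremum of
$$\bP\big(\Phi_n(\epsilon_1,\dots,\epsilon_n)\ge\Phi_n(y_1,\dots,y_n)\big)$$
over the models in $\cL(A)$ with $\var(X)\ge\eta^2$. It is the worst probability of
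failing to prefer the true slope $1$ to the slope $0$ at signal level $\eta$.

\begin{theorem}\label{thm:finite}
For all $M,M_p>0$ there are constants $A,C,C'$, depending only on $M$ and $M_p$,
such that the following holds for every residual algorithm, every $n$ and every
$0<\eta\le1$. Suppose $|Y|\le M$ and the conditional densities of $Y$ are bounded by
$M_p$. Let $f,g$ be measurable and bounded by $M$, and put
$$\Delta=\var(Y-f(X))-\var(Y-g(X)),\qquad d=\|f-g\|_\infty .$$
If $\Delta\ge C\eta(d+\eta)$, then
\begin{equation}\label{pair}
\bP\big(\Phi_n(\be(g))\ge\Phi_n(\be(f))\big)\le
C\Big(1+\frac{d^2}{\Delta}\Big)\beta_n(\eta,A).
\end{equation}
Consequently, for a finite set $\cH$ of such functions, with probability at least
$1-C'|\cH|\beta_n(\eta,A)/\eta$,
\begin{equation}\label{oracle}
\var(Y-f_\bz(X))\le\min_{f\in\cH}\var(Y-f(X))+C'\eta .
\end{equation}
\end{theorem}

So a guarantee for choosing between two lines implies a least squares oracle
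inequality with leading constant one. When $\Phi_n$ is the sample variance,
Bernstein's inequality for U-statistics gives
$\beta_n(\eta,A)\le\exp(-c_An\eta^2)$ for $n\ge2$. Then (\ref{oracle}) returns the
usual order $\sqrt{\log(n|\cH|)/n}$ of the excess risk.

Two limits of these results should be noted. They concern criteria that see the data
only through the residuals of the candidate function, and they say nothing against
the efficiency of MEE in homoskedastic models. Also, for targets other than the mean
we treat continuous criteria only, and not arbitrary sequences $\Phi_n$.

\section{Fisher consistency for heteroskedastic models}

This section proves Theorem \ref{thm:main}. We use throughout that
$(t,u)\mapsto\tau_tu$ is continuous on $\RR\times\BB$ and that
$\|\tau_tu\|\le(1+|t|)^m\|u\|$. Let $\BB_+$ be the closed cone of nonnegative
functions in $\BB$. The nonnegative functions in $C_c^\infty(\RR)$ are dense in it.

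Assume that $\Phi$ is Fisher consistent for $T$ on a nonempty open set $\cN$. Extend
$\Phi$ continuously to $\BB_+\setminus\{0\}$ by $\Phi(u)=\Phi(u/\int u)$. Let $\cK$
be the closed convex cone generated by the centered densities $\tau_{-T(p)}p$,
$p\in\cN$, and put
\begin{align*}
\cO&=\{a\tau_tp:\ a>0,\ t\in\RR,\ p\in\cN\},\\
\cC&=\Big\{\sum_{i=1}^N(\tau_{t_i}k_i-k_i):\ N\ge1,\ t_i\in\RR,\ k_i\in\cK\Big\}.
\end{align*}
Then $\cC$ is a convex cone, $\cO$ is open in $\BB_+$, and each element of $\cO$ is
a translate of an element of $\cK$.

For $k_i\in\cK$ not all zero and any $t_i\in\RR$ we have
\begin{equation}\label{basic}
\Phi\Big(\sum_i\tau_{t_i}k_i\Big)\ge\Phi\Big(\sum_ik_i\Big).
\end{equation}
For $k_i=a_i\tau_{-T(p_i)}p_i$ this is Definition \ref{def:fisher}, with $\bP(X=i)$
proportional to $a_i$ and $f(i)=T(p_i)-t_i$. If each $k_i$ is a finite sum of such
functions, we split it into its terms. The general case follows by continuity.

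The first lemma shows that only the difference of the two arguments in
(\ref{basic}) matters.

\begin{lemma}\label{lem:cat}
If $k'\in\cK\setminus\{0\}$, $u\in\cO$ and $k'-u\in\cC$, then $\Phi(k')\ge\Phi(u)$.
\end{lemma}

\begin{proof}
Write $u=\tau_tk$ with $k\in\cK$. Then $\Phi(u)=\Phi(k)$ and
$k'-k=(k'-u)+(u-k)\in\cC$. Let $k'-k=\sum_i(\tau_{t_i}k_i-k_i)$ and $z=\sum_ik_i$.
For an integer $N\ge1$ put $v_j=(1-\frac jN)k+\frac jNk'\in\cK$, $0\le j\le N$. Then
$$v_{j+1}+\frac zN=v_j+\sum_i\tau_{t_i}\frac{k_i}N ,$$
so (\ref{basic}) gives $\Phi(v_{j+1}+z/N)\ge\Phi(v_j+z/N)$. The small catalyst $z/N$
is recovered after each step. Combining the $N$ steps, we get
$\Phi(k'+z/N)\ge\Phi(k+z/N)$. Now let $N\to\infty$.
\end{proof}

The next lemma takes the place of any regularity assumption on $T$.

\begin{lemma}\label{lem:baire}
(i) For every $\eta>0$ the set $\cA_\eta=\{\tau_tk:\ |t|\le\eta,\ k\in\cK\}$ has
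nonempty interior in $\BB_+$.

(ii) There is a constant $c_0$ such that for every $e\in\BB$ some $k\in\cK$
satisfies $k\ge|e|$ and $\|k\|\le c_0\|e\|$.
\end{lemma}

\begin{proof}
The set $\cA_\eta$ is closed, because $\cK$ is closed and $[-\eta,\eta]$ is compact.
Its translates $\tau_{j\eta}\cA_\eta$, $j\in\ZZ$, cover the nonempty open subset
$\cO$ of the complete space $\BB_+$. By Baire's theorem one of them has an interior
point. Translations are homeomorphisms of $\BB_+$, so (i) follows.

By (i) there are $u_0\in\BB_+$ and $r>0$ such that $u_0+v\in\cA_1$ whenever
$v\in\BB_+$ and $\|v\|\le r$. By homogeneity it suffices to prove (ii) when
$\|e\|=2^{-m}r$. The function $v(y)=\max_{|s|\le1}|e(y+s)|$ belongs to $\BB_+$ and
has norm at most $r$. Hence $k=\tau_{-t}(u_0+v)\in\cK$ for some $|t|\le1$. We have
$k(y)\ge v(y+t)\ge|e(y)|$ and $\|k\|\le2^m(\|u_0\|+r)$.
\end{proof}

Call a loss $\ell$ \emph{compatible} if it is nonnegative on $\cC$. Equivalently,
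\begin{equation}\label{compat}
D_\ell(k)=\la\ell,k\ra,\qquad\forall k\in\cK\cap\cD .
\end{equation}

\begin{proposition}\label{prop:sep}
If $p,q\in\cK\cap\cO\cap\cD$ and $\Phi(q)<\Phi(p)$, then some compatible loss
satisfies $\la\ell,q\ra<\la\ell,p\ra$.
\end{proposition}

\begin{proof}
We claim that $q-p$ is not in the closure of $\cC$. Otherwise $q-p-e_j\in\cC$ for a
sequence $e_j\to0$. Lemma \ref{lem:baire} gives $k_j\in\cK$ with $k_j\ge|e_j|$ and
$k_j\to0$. The functions $u_j=p+e_j+k_j$ are nonnegative and tend to $p$, so they lie
in $\cO$ for large $j$. Moreover $q+k_j\in\cK$ and $(q+k_j)-u_j\in\cC$. By Lemma
\ref{lem:cat}, $\Phi(q+k_j)\ge\Phi(u_j)$. In the limit $\Phi(q)\ge\Phi(p)$, a
contradiction.

The Hahn--Banach theorem now gives a continuous linear functional that is
nonnegative on the closed convex cone $\overline\cC$ and negative at $q-p$.
\end{proof}

It remains to see that one loss serves all pairs $p,q$. The following is a form of
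Osband's principle (see \cite{Gneiting}) that needs no continuity of the target.

\begin{lemma}\label{lem:unique}
If $\ell_1,\ell_2$ are nonconstant compatible losses, then $\ell_2-a\ell_1$ is
constant for some $a>0$.
\end{lemma}

\begin{proof}
Consider the functionals $\varphi\mapsto\la\ell_i,\varphi'\ra$, $i=1,2$, on
$C_c^\infty(\RR)$. They are nonzero, since a distribution with zero derivative is
constant. Suppose they are linearly independent. The nonnegative test functions span
$C_c^\infty(\RR)$, so we can choose two of them, $\varphi_1$ and $\varphi_2$, for
which the matrix
$$\Lambda(t)=\big(\la\ell_i,\tau_t\varphi_j'\ra\big)_{i,j=1,2}$$
is invertible at $t=0$. It is then invertible on some interval $[-\eta,\eta]$. By
Lemma \ref{lem:baire} there is a nonnegative test function $u$ in the interior of
$\cA_\eta$. For all $s=(s_1,s_2)$ in a small square $(0,r)^2$, the function
$u_s=u+s_1\varphi_1+s_2\varphi_2$ belongs to $\cA_\eta$. So $\tau_tu_s\in\cK$ for
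some $|t|\le\eta$. By compatibility this $t$ minimizes both smooth functions
$t\mapsto\la\ell_i,\tau_tu_s\ra$, and their derivatives vanish there. This means that
$$s=-\Lambda(t)^{-1}\big(\la\ell_i,\tau_tu'\ra\big)_{i=1,2}.$$
Thus a smooth curve defined on $[-\eta,\eta]$ covers a square, which is impossible.

Hence $\ell_2-a\ell_1$ is constant for some $a\ne0$. Constant losses vanish on $\cC$.
If $a<0$, then $\ell_1$ vanishes on $\cC$ too, and $\la\ell_1,\tau_tv\ra$ does not
depend on $t$ for any $v\in\cO$. Apply this to $v$ and to $v+s\varphi$, with
$\varphi$ a nonnegative test function and $s>0$ small. We get
$\la\ell_1,\varphi'\ra=0$ for all such $\varphi$, a contradiction. So $a>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Phi$ is constant on $\cN$, take $\ell=0$. Otherwise, Proposition \ref{prop:sep}
applied to two centered densities yields a nonconstant compatible loss $\ell$, which
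we fix. The assertion about $T$ in (\ref{rep}) follows from (\ref{compat}).

Let $p,q\in\cN$ satisfy $\Phi(q)<\Phi(p)$. Proposition \ref{prop:sep} gives a
compatible loss, necessarily nonconstant, that is smaller at $\tau_{-T(q)}q$ than at
$\tau_{-T(p)}p$. By Lemma \ref{lem:unique} the same is true of $\ell$, so
$D_\ell(q)<D_\ell(p)$. In other words, $D_\ell(p)\le D_\ell(q)$ implies
$\Phi(p)\le\Phi(q)$. Hence $\Phi$ is a nondecreasing function of $D_\ell$ on $\cN$.

For the converse, let $a_x=\bP(X=x)$. For every $f$,
$$D_\ell(p_{Y-f(X)})=\inf_b\sum_xa_x\la\ell,\tau_{-f(x)-b}\,p_x\ra
\ge\sum_xa_xD_\ell(p_x),$$
with equality for $f(x)=T(p_x)$. Applying $\Gamma$ completes the proof.
\end{proof}

\section{Inconsistency for two classes of criteria}

Both proofs in this section use the following observation. Call $p\in\cD$
\emph{$\ell$-centered} if $D_\ell(p)=\la\ell,p\ra$. If $p$ and $q$ are
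$\ell$-centered, then $b=0$ is also a minimizer for their mixtures, so
\begin{equation}\label{affine}
D_\ell\big((1-\gamma)p+\gamma q\big)=(1-\gamma)D_\ell(p)+\gamma D_\ell(q),
\qquad0\le\gamma\le1 .
\end{equation}
Under (\ref{rep}), every element of $\cN$ has an $\ell$-centered translate.

\subsection{Error entropies}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Convolution with $G_h$ is a bounded operator on $\BB$. It is injective because the
Fourier transform of $G_h$ has no zeros. For $\alpha=\infty$, take
$\ell=-G_h(y)dy$, or $\ell=-\delta_0$ if $h=0$. Then $D_\ell(p)=-\max(G_h*p)$, and
the converse part of Theorem \ref{thm:main} applies.

Let $1/m<\alpha<\infty$ and $\Phi=H_{\alpha,h}$. Then $\Phi$ is continuous by
dominated convergence. For $\alpha=1$ we use here that $|x\log x|\le Cx^\theta$ on
bounded subsets of $[0,\infty)$, with $1/m<\theta<1$. The functions
$x^\alpha/(1-\alpha)$ and $-x\log x$ are strictly concave. Therefore
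\begin{equation}\label{strict}
p\ne q\ \hbox{ and }\ \Phi(p)=\Phi(q)\quad\Longrightarrow\quad
\Phi\Big(\frac{p+q}2\Big)>\Phi(p).
\end{equation}

Suppose that $\Phi$ has a target on a nonempty open set $\cN$. By Theorem
\ref{thm:main} and translation invariance, $\Phi=\Gamma\circ D_\ell$ on the open set
$\cN'=\bigcup_t\tau_t\cN$. Choose $p_0\in\cN$ and $p_1,p_2\in\cD$ with pairwise
disjoint compact supports. For $s$ in a small square $(0,r)^2$, the densities
$(1-s_1-s_2)p_0+s_1p_1+s_2p_2$ belong to $\cN$. They are distinct and have the same
compact support, so no two are translates of each other.

A continuous function on a square has an uncountable level set, since removing a
countable set leaves the square connected. After centering, we thus have uncountably
many distinct $\ell$-centered elements of $\cN'$ with the same value of $\Phi$. As
$\BB$ is separable, one of them, say $p$, is a limit of others. Choose another one,
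$q$, so close to $p$ that $(p+q)/2\in\cN'$. By (\ref{affine}), the number
$D_\ell((p+q)/2)$ lies between $D_\ell(p)$ and $D_\ell(q)$. Since $\Gamma$ is
monotone, $\Phi((p+q)/2)=\Phi(p)$. This contradicts (\ref{strict}).
\end{proof}

\subsection{Robust scales}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Suppose that $\Phi$ has all three properties. Then $\Phi=\Gamma\circ D_\ell$ on $\cD$,
so a strict inequality between values of $\Phi$ implies the same inequality for
$D_\ell$. A scale equivariant criterion is not constant, and hence
$\omega=\sup D_\ell-\inf D_\ell\in(0,\infty]$.

Let $p,q,\gamma$ satisfy (\ref{resist}). Dilations and translations are bijections of
$\cD$ that commute with mixing. So (\ref{resist}) remains true when $p$ and $q$ are
replaced by $\ell$-centered translates of $p^{[a]}$ and $q^{[a]}$. Take $r,r'$
to be $\ell$-centered as well. By (\ref{affine}),
$$(1-\gamma)D_\ell(q^{[a]})+\gamma D_\ell(r)
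<(1-\gamma)D_\ell(p^{[a]})+\gamma D_\ell(r').$$
Optimizing over $r$ and $r'$, we obtain
\begin{equation}\label{gap}
D_\ell(p^{[a]})-D_\ell(q^{[a]})\ge\frac{\gamma\omega}{1-\gamma},\qquad\forall a>0 .
\end{equation}
In particular $\omega<\infty$. Now fix $a$ with $a\Phi(q)>\Phi(p)$. Then
$\Phi(q^{[a^{j+1}]})>\Phi(p^{[a^j]})$ for every $j\ge0$, and (\ref{gap}) gives
$$D_\ell(q^{[a^{j+1}]})>D_\ell(p^{[a^j]})
\ge D_\ell(q^{[a^j]})+\frac{\gamma\omega}{1-\gamma}.$$
So $D_\ell$ is unbounded, which contradicts $\omega<\infty$.
\end{proof}

\section{Regression consistency of residual algorithms}

In Lemma \ref{lem:cat} the catalyst was removed by continuity. For an arbitrary
sequence $\Phi_n$ this is not possible, and we must join the given random errors
exactly, in finitely many steps.

For random variables $Z,Z'$ on one probability space, we call $Z\to Z'$ an
\emph{$A$-step} if the pair $(X,Y)=(Z-Z',Z)$ is a model in $\cL(A)$. Its noise is then
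$Z'$. The \emph{size} of the step is $\var(Z-Z')$. Any random variable with a density
bounded by $M_p$ has variance at least
$$\sigma^2=\frac1{12M_p^2},$$
the extreme case being a uniform distribution.

Nearby errors can be joined in three steps. The construction is given in the appendix.

\begin{lemma}\label{lem:local}
Let $U,V$ have mean zero, absolute values at most $L$, and densities bounded by $M_p$.
Assume $\Delta=\bE U^2-\bE V^2>0$, and put
$$\delta=\sqrt{12\Delta/5},\qquad
\kappa=\frac{\|U-V\|_\infty}\delta+\frac{\delta L}{\sigma^2},\qquad
A=\max\{L+1,\,48M_p\}.$$
Suppose that
\begin{equation}\label{small}
\delta\le1\qquad\hbox{and}\qquad\kappa\Big(1+\frac{L(L+1)}{\sigma^2}\Big)\le\frac1{24}.
\end{equation}
Then, after adjoining two independent uniform variables to the probability space,
there are $A$-steps $U\to Z_2\to Z_1\to V$, each of size at least $\Delta/5$.
\end{lemma}

\begin{proposition}\label{prop:chain}
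There are constants $A$ and $C_0\ge1$, depending only on $M$ and $M_p$, with the
following property. Let the model and $f,g,\Delta,d$ be as in Theorem
\ref{thm:finite}, with $\Delta>0$, and put $k=\lceil C_0(1+d^2/\Delta)\rceil$. Let $U$
and $V$ be the errors $Y-f(X)$ and $Y-g(X)$ minus their means. Then, on an extension
of the probability space, there is a chain of $3k$ $A$-steps from $U$ to $V$, each of
size at least $\Delta/(5k)$.
\end{proposition}

\begin{proof}
Let $W=U-V$, so that $\|W\|_\infty\le2d\le4M$. For $0\le t\le1$ put $N_t=V+tW$. This
variable is $Y$ minus a function of $X$, so it has a density bounded by $M_p$. It has
mean zero, $|N_t|\le4M$, and $v(t)=\bE N_t^2\ge\sigma^2$. Define $U_t=\lambda(t)N_t$,
where $\lambda(t)>0$ and
$$\lambda(t)^2=\frac{\bE V^2+t\Delta}{v(t)}=1+\frac{t(1-t)\,\bE W^2}{v(t)} .$$
Then $U_0=V$, $U_1=U$ and $\bE U_t^2=\bE V^2+t\Delta$. As
$1\le\lambda(t)\le4M/\sigma$, the density of $U_t$ is bounded by $M_p$, and
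$|U_t|\le L:=16M^2/\sigma$.

Below, $C_1,C_2,C_3$ depend only on $M$ and $M_p$. The second formula for $\lambda^2$
and the bound $|v'|\le32M^2$ give $|\lambda'|\le C_1d$. Hence
$\|U_t-U_{t'}\|_\infty\le C_2d\,|t-t'|$. The second moments of $U_{j/k}$ and
$U_{(j-1)/k}$ differ by $\Delta/k\le16M^2/k$. So for this pair the parameters of Lemma
\ref{lem:local} satisfy
$$\delta+\kappa\le C_3\Big(\frac1{\sqrt k}+\frac d{\sqrt{k\Delta}}\Big)
\le\frac{2C_3}{\sqrt{C_0}} .$$
Thus (\ref{small}) holds if $C_0$ is large enough. Apply the lemma for $j=k,\dots,1$,
with new uniform variables each time, and concatenate the steps.
\end{proof}

Write the chain as $U=Z^{(0)}\to\cdots\to Z^{(3k)}=V$. Take $n$ independent copies of
$(X,Y)$ together with the whole chain, and let $\mathbf Z^{(j)}\in\RR^n$ collect the
copies of $Z^{(j)}$. By translation invariance,
$\Phi_n(\mathbf Z^{(0)})=\Phi_n(\be(f))$ and $\Phi_n(\mathbf Z^{(3k)})=\Phi_n(\be(g))$.
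If $\Phi_n$ decreases strictly at each step, it prefers $g$ to $f$. Therefore
\begin{equation}\label{union}
\bP\big(\Phi_n(\be(g))\ge\Phi_n(\be(f))\big)\le
\sum_{j=1}^{3k}\bP\big(\Phi_n(\mathbf Z^{(j)})\ge\Phi_n(\mathbf Z^{(j-1)})\big).
\end{equation}
Each term on the right is the probability, in one model from $\cL(A)$, that the true
slope $1$ is not strictly preferred to the slope $0$.

\begin{proof}[Proof of Theorem \ref{thm:ls}]
By (\ref{model}), $\var(Y-f(X))=\var(\epsilon)+\var(f(X)-f^*(X))$. So (iii) implies
(ii), and (i) is a special case of (ii). Assume (i), and let $g$ minimize the error
variance over $\cH$. For any $f\in\cH$ with a larger error variance, the right side of
(\ref{union}) involves finitely many models that do not depend on $n$. It therefore
tends to zero. Summing over $f$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $C=20C_0$. The assumption on $\Delta$ gives $\Delta^2\ge C\eta^2\Delta$ and
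$\Delta^2\ge C\eta^2d^2$. Since $k\le2C_0(1+d^2/\Delta)$, every step has size at least
$$\frac\Delta{5k}\ge\frac{\Delta^2}{10C_0(\Delta+d^2)}\ge\eta^2 .$$
So each term in (\ref{union}) is at most $\beta_n(\eta,A)$, which proves (\ref{pair}).

For (\ref{oracle}), let $g$ minimize the error variance over $\cH$, and take
$C'=C(2M+1)$. If $f\in\cH$ has $\Delta>C'\eta$, then $\Delta\ge C\eta(d+\eta)$ because
$d\le2M$. Moreover $C(1+d^2/\Delta)\le C+d/\eta\le C'/\eta$. Sum (\ref{pair}) over
these $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
Sufficiency follows from the Taylor expansion used in \cite{HFWZ}. The function
(\ref{mee}) is a strictly increasing transform of
$$\frac{h^2}{n^2}\sum_{i,j}\Big(1-\exp\Big(-\frac{(e_i-e_j)^2}{2h^2}\Big)\Big).$$
For bounded residuals this is the sample variance plus $O(h^{-2})$. If $h\to\infty$,
property (iii) follows from the law of large numbers.

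Now suppose $h(n)\le h_0$ along a subsequence. Let $X$ be uniform on $\{1,2,3\}$, and
let $Y$ be uniform on $[0,1]$ and independent of $X$. For $R>2$, let $g$ take the values
$(0,R,2R)$ and $f$ the values $(0,0,3R)$. Then $g$ has the smaller error variance.
Consider the sum $\sum_{i,j}\exp(-(e_i-e_j)^2/(2h^2))$, which MEE maximizes. Pairs with
$x_i=x_j$ contribute equally for $f$ and $g$. The other pairs contribute at most
$n^2\exp(-(R-1)^2/(2h^2))$ for $g$. For $f$ they contribute at least
$2n_1n_2\exp(-1/(2h^2))$, where $n_x$ counts the observations with input $x$. Choose $R$
with $\exp(-R(R-2)/(2h_0^2))<\frac15$. Since $2n_1n_2/n^2\to\frac29$ in probability, MEE
selects $f$ with probability tending to one along the subsequence. So (iii) fails.
\end{proof}

\appendix
\section*{Appendix: Proof of Lemma \ref{lem:local}}
\setcounter{section}{1}
\setcounter{equation}{0}

We round $U$ and $V$ randomly to a common random lattice of mesh $\delta$, as in
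dithered quantization \cite{GS}. The two roundings give the first and last steps. We
then adjust their coupling to obtain the middle step.

Let $s^2=\bE U^2\ge\sigma^2$. Let $R,\zeta$ be uniform on $[0,1)$, independent of each
other and of $(U,V)$. Put
$$Q=U-\delta R,\qquad a=R-\frac{\delta R(1-R)U}{s^2},\qquad a'=R-\frac{U-V}\delta .$$
Then $V=Q+\delta a'$, and each of $|a-R|$, $|a'-R|$, $|a-a'|$ is at most
$\kappa\le\frac1{24}$. The ratios
\begin{equation}\label{ratios}
\frac aR=1-\frac{\delta(1-R)U}{s^2},\qquad\frac{1-a}{1-R}=1+\frac{\delta RU}{s^2}
\end{equation}
lie in $[\frac12,\frac32]$. In particular $0\le a\le1$.

\medskip\noindent\emph{The first step.}
Let $I=\lfloor a+\zeta\rfloor$ and $Z_2=Q+\delta I$. Given $(U,V,R)$, the variable $I$
is Bernoulli with mean $a$. From $\bE U=0$ we get
$$\bE(a|R)=R,\qquad\bE(Ua|R)=-\delta R(1-R).$$
It follows that
$$\bE\big[(U+\delta(1-R))\,a\,\big|R\big]=0,\qquad
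\bE\big[(U-\delta R)(1-a)\,\big|R\big]=0 ,$$
that is, $\bE(Z_2|R,I)=0$. The difference $U-Z_2=\delta(R-I)$ generates the same
$\sigma$-field as $(R,I)$. It is bounded by $\delta$, and has mean zero and variance
$\delta^2\bE[R(1-R)]=\delta^2/6$. Given $(R,I)$, the density of $U$ is multiplied by one
of the ratios (\ref{ratios}), so the conditional density of $Z_2$ is at most $2M_p$.
Also $|Z_2|\le L+1$. Hence $U\to Z_2$ is an $A$-step of size $\delta^2/6=2\Delta/5$, and
\begin{equation}\label{z2}
\bE Z_2^2=\bE U^2-\delta^2/6 .
\end{equation}

\medskip\noindent\emph{The last step.}
Let $J_0=\lfloor a'+\zeta\rfloor$ and $Z_0=Q+\delta J_0$. With braces denoting the
fractional part,
$$Z_0-V=\delta\big(\zeta-\{a'+\zeta\}\big).$$
Given $(U,V,\zeta)$, the variable $\{a'+\zeta\}$ is uniform on $[0,1)$, because $R$ is.
So $Z_0-V$ is independent of $V$, is bounded by $\delta$, and has mean zero and variance
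$\delta^2/6$. Hence $Z_0\to V$ is an $A$-step of size $2\Delta/5$. The variable $Z_0$ has
mean zero and a density bounded by $M_p$, and $|Z_0|\le L+1$. By (\ref{z2}),
\begin{equation}\label{energy}
\bE Z_2^2-\bE Z_0^2=\Delta-\frac{\delta^2}3=\frac{\delta^2}{12}.
\end{equation}
All these properties of $Z_0$ are shared by any $Z_1$ with the same conditional
distribution given $(U,V,R)$.

\medskip\noindent\emph{The middle step.}
The difference $S_0=Z_2-Z_0$ takes values in $\{-\delta,0,\delta\}$, and
$\pi_0=\bP(S_0\ne0)=\bE|a-a'|\le\kappa$. Put
$b_\pm=\bE[Z_0\mathbf 1_{\{S_0=\pm\delta\}}]$. Expanding $Z_2^2=(Z_0+S_0)^2$ in
(\ref{energy}) gives
$$2\delta(b_+-b_-)=\delta^2\Big(\frac1{12}-\pi_0\Big).$$
We also have $|b_++b_-|\le(L+1)\kappa$. Define $q=q_0+q_1U$, where
\begin{equation}\label{q}
q_0=\frac{3(b_+-b_-)}\delta=\frac18-\frac32\pi_0,\qquad
q_1=-\frac{3(b_++b_-)}{2s^2}.
\end{equation}
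By (\ref{small}),
$$\Big|q-\frac18\Big|\le\frac32\,\kappa\Big(1+\frac{L(L+1)}{\sigma^2}\Big)\le\frac1{16}.$$

On the event $F=\{\frac13\le R\le\frac23\}$, both $a$ and $a'$ lie in
$[\frac14,\frac34]$. Therefore $I=J_0=0$ on $F_-=F\cap\{\zeta<q\}$, and $I=J_0=1$ on
$F_+=F\cap\{\zeta\ge1-q\}$. Define $J=1$ on $F_-$, $J=0$ on $F_+$, and $J=J_0$ elsewhere.
Put $Z_1=Q+\delta J$. The events $F_+$ and $F_-$ have equal probabilities given
$(U,V,R)$. So $Z_1$ has the same conditional distribution as $Z_0$, and $Z_1\to V$ is
an $A$-step of size $2\Delta/5$.

The difference $S=Z_2-Z_1$ equals $\pm\delta$ on $F_\pm$, where $S_0=0$, and it equals
$S_0$ elsewhere. We have $Z_1=Q$ on $F_+$ and $Z_1=Q+\delta$ on $F_-$. Since
$\bP(F)=\frac13$ and $\bE(R|F)=\frac12$, the choice (\ref{q}) gives
$$\bE\big[Z_1\mathbf 1_{\{S=\pm\delta\}}\big]
=b_\pm+\frac13\Big(q_1s^2\mp\frac{\delta q_0}2\Big)=0 .$$
Together with $\bE Z_1=0$, this proves $\bE(Z_1|S)=0$.

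Finally $\bE S=0$, and (\ref{energy}) gives $\bE S^2=\delta^2/12=\Delta/5$. In
particular $\bP(S=0)=\frac{11}{12}$, while
$\bP(S=\pm\delta)\ge\bP(F_\pm)\ge\frac1{48}$. The conditional densities of $Z_1$ given
$S$ are therefore at most $48M_p$. Hence $Z_2\to Z_1$ is an $A$-step of size $\Delta/5$,
and the lemma is proved. \qed

\end{document}
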